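# Nearly tight bounds on branch and cut proofs for robust binary optimization with budget uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract** The compact reformulation of a binary program with budget uncertainty is difficult for MILP solvers. Büsing, Gersing, and Koster obtained much better results with a tailored algorithm that restricts the dual variable $z$ to finitely many values. We determine how far general-purpose branch and cut can get on the compact reformulation. For $n$ items and an integral nominal polytope, optimality always has a proof of size $2^{O(\sqrt{n\log n})}$. Conversely, size $2^{\Omega(\sqrt n)}$ is necessary for selecting $n/2$ out of $n$ items with equal deviations of $O(\sqrt n)$ bits, although two nominal linear programs solve this problem. The lower bound permits branching on arbitrary hyperplanes in the binary variables and $z$, split cuts of any rank, an objective cutoff, and declaring all variables integer. It concerns exact or very accurate bounds, and it excludes new variables as well as dominance and symmetry arguments. If branching inequalities and arbitrary valid inequalities may also involve $k\le n/\log^2 n$ of the dual variables $p_i$, then the logarithm of the worst-case size is $\min\{\sqrt n,n/k\}$ up to a factor $O(\log n)$. Finally, the tailored algorithm itself inherits the bound $2^{\Omega(\sqrt n)}$ when it runs with zero tolerances on top of such a solver with $k\le\sqrt n$.

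**Keywords** Robust optimization · Branch and cut · Split cuts · Proof complexity

**Mathematics Subject Classification** 90C11 · 90C17 · 90C57 · 03F20

## 1 Introduction

Budget uncertainty, introduced by Bertsimas and Sim [6, 7], preserves the polynomial solvability of binary programs and has a compact mixed-integer reformulation. Nevertheless, solvers often fail on this reformulation even if the nominal problem is easy. In this paper, we ask whether better branching rules and better general-purpose cuts could remove this difficulty.

Let $\mathscr P^{\rm NOM}=\{x\in[0,1]^n\mid Ax\ge b\}$ be the relaxation of a nominal binary program with costs $c$. For deviations $\hat c\ge0$ and a budget $\Gamma\in(0,n]$, the robust problem reads

$$\text{ROB}\qquad \min\Big\{\Gamma z+\sum_{i=1}^n(c_ix_i+p_i)\ \Big|\ (x,p,z)\in\mathscr P^{\rm ROB},\ x\in\{0,1\}^n\Big\},$$

where

$$\mathscr P^{\rm ROB}=\{(x,p,z)\mid x\in\mathscr P^{\rm NOM},\ p\ge0,\ z\ge0,\ p_i+z\ge\hat c_ix_i\ \ \forall i\in[n]\}.$$

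We denote its optimal value by $v(\text{ROB})$. Some optimal solution has $z\in\{0,\hat c_1,\dots,\hat c_n\}$, and fixing $z$ yields a nominal problem [6].

Several approaches exploit this structure. Atamtürk [1] gives stronger but larger formulations. Büsing, Gersing, and Koster [8] propose a bilinear formulation with the bound

$$v^{\rm BIL}=\min\Big\{\Gamma z+\sum_{i=1}^n\big(c_i+(\hat c_i-z)^+\big)x_i\ \Big|\ x\in\mathscr P^{\rm NOM},\ z\ge0\Big\},$$

which equals $v(\text{ROB})$ if $\mathscr P^{\rm NOM}$ is integral. Their algorithm branches on the finite set of candidates for $z$ and passes a subproblem to an MILP solver once its relaxation appears strong enough. In their experiments, it is far superior to solving ROB directly. The same authors later derive valid inequalities for ROB by recycling nominal ones [9].

Lower bounds for general-purpose methods are known for split cuts [12], semantic cuts [14], and branching on general disjunctions [11, 13, 15, 16]. Basu et al. [2, 3] compare branching with cutting and study how the sparsity of disjunctions affects the size of pure branch and bound trees. These results concern other families of programs. They do not measure the difficulty that robustness adds to a problem with an integral relaxation.

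Our contribution has three parts. Logarithms are to base two.

- For every instance, branch and cut reaches $v^{\rm BIL}$ with size $2^{O(\sqrt{n\log n})}$. If valid inequalities with up to $k$ of the variables $p_i$ may be added, then size $n^{O(n/k)}$ suffices (Theorem 1).
- For $k\le n/\log^2n$, proving optimality for a robust selection problem with deviations of $O(\sqrt n)$ bits requires size $2^{\Omega(\min\{\sqrt n,n/k\})}$ (Theorem 2). Here, $k$ limits only the branching inequalities and the valid inequalities that are added without derivation. Derived cuts may be dense, and all coefficients are arbitrary.
- The stopping rule of [8] can pass this hard problem to the solver on an instance whose two nominal subproblems need one branching each (Corollary 2).

The lower bound is asymptotic, and we do not optimize its constants. It applies to the proofs defined in Sect. 2, which stay in the variables $(x,p,z)$ and do not discard solutions by dominance or symmetry. It gives no superpolynomial bound for a fixed relative tolerance.

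**Outline** Section 2 defines branch and cut proofs. We show the upper bounds in Sect. 3 and the lower bound in Sect. 4. Section 5 combines them and applies the lower bound to the algorithm of [8].

## 2 Branch and cut proofs

We assume that $c$ and $\hat c$ are integer. A solver may then declare $p$ and $z$ integer, and we grant it this advantage. Let $\mathscr D=\{0,1\}^n\times\mathbb Z^n\times\mathbb Z$. A *solution* is a point of $\mathscr P^{\rm ROB}\cap\mathscr D$ with $z\le\max_i\hat c_i$. A linear inequality is *$k$-sparse* if at most $k$ of the variables $p_i$ occur in it. There is no restriction on the coefficients of $x$ and $z$.

**Definition 1** Let $k\ge1$. A *$k$-sparse proof for the cutoff $\beta$* is a rooted tree in which every node except the root carries a linear inequality and every leaf carries $-1\ge0$. The children of an inner node arise by one of the following steps.

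- *Sparse step.* There are one or two children, and their inequalities are $k$-sparse. Every solution that satisfies the inequalities of all earlier sparse steps on the path from the root satisfies at least one of them.
- *Cutoff step.* The only child carries $\Gamma z+\sum_i(c_ix_i+p_i)\le\beta$.
- *Cut step.* The only child carries any inequality with the following property. For every $(x,z)\in\{0,1\}^n\times\mathbb Z$, it is implied on $\{x\}\times\mathbb Z^n\times\{z\}$ by at most two earlier inequalities on the path. These two may depend on $(x,z)$.

The *size* of the proof is its number of nodes.

Such a proof certifies $v(\text{ROB})>\beta$. Sparse steps include branching on any hyperplane in $(x,z)$ or on any single variable. They also provide the constraints of $\mathscr P^{\rm ROB}$, all valid inequalities of the nominal problem, and the strengthened constraints for bounded $z$ from [8, Lemma 1].

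Cut steps extend the semantic rule of [14]. To relate them to the usual cuts, let the *relaxation* of a node consist of $\mathscr P^{\rm ROB}$, the cutoff, and the inequalities on its path.

**Lemma 1** *Pruning a node with an empty relaxation takes $O(n)$ nodes. So does adding an inequality implied by the relaxation, or a split cut for any split in $(x,p,z)$. A disjunctive cut for a valid disjunction with $t$ polyhedral terms in $(x,z)$ takes $O(tn)$ nodes.*

*Proof* By Farkas' lemma and Carathéodory's theorem, an implied inequality follows from a non-negative combination of at most $2n+2$ constraints. Each constraint takes at most one step, and each partial sum takes one cut step. This includes the derivation of $-1\ge0$.

For a disjunctive cut, Farkas' lemma provides for every term one implied inequality that implies the cut on this term. We derive these inequalities first. The cut then follows in one cut step, since either there are only two terms or a term can be selected from $(x,z)$ alone. □

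In particular, cuts may be local, may have any rank, and may depend on the cutoff. Two arguments are not available as single steps: discarding the values of $z$ between consecutive deviations, and adding a dense recycled inequality.

## 3 Reaching the bilinear bound

We first show that branch and cut can do considerably better than enumerating all $2^n$ binary vectors. We write $x(Q)=\sum_{i\in Q}x_i$.

**Theorem 1** *For every instance of ROB, every $\beta<v^{\rm BIL}$, and every $k\in[n]$, there exist the following proofs for the cutoff $\beta$.*

(a) *A $1$-sparse proof of size $2^{O(\sqrt{n\log n})}$ that branches only on sums $x(Q)$ and uses only lift-and-project cuts.*

(b) *A $k$-sparse proof of size $n^{O(n/k)}$.*

(c) *A $k$-sparse proof of size $n^{O(n/k+\log n)}$ that only branches on splits and prunes empty relaxations.*

*Parts (a) and (b) do not use the integrality of $p$ and $z$.*

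*Proof* Let $\hat c_1\ge\dots\ge\hat c_n\ge\hat c_{n+1}:=0$. For $q=1,\dots,n$, we branch on $x([q])\ge\lceil\Gamma\rceil$ or $x([q])\le\lceil\Gamma\rceil-1$ and continue in the second child. This creates nodes $q\in[n+1]$. In node $q\le n$, the relaxation implies $x_q=1$ and $x([q-1])=\lceil\Gamma\rceil-1$. In node $n+1$, it implies $x([n])\le\Gamma$.

Fix a block size $\ell$. In node $q$, we partition $[q-1]$ into at most $\lceil n/\ell\rceil$ sets $Q$ of size at most $\ell$ and branch until each $x(Q)$ has a fixed integer value $t_Q$. Altogether, we obtain at most $(n+1)(\ell+1)^{\lceil n/\ell\rceil}$ nodes. In each of them, the recycled inequalities [9]

$$\varphi_Q:=t_Qz+\sum_{i\in Q}(p_i-\hat c_ix_i)\ge0\tag{1}$$

hold for all solutions, as one sees by summing the constraints of the chosen items.

Suppose that we have added (1), and let $t=\sum_Qt_Q$. If the relaxation is non-empty, it implies $(\Gamma-t)z+\sum_{i\ge q}p_i\ge(\Gamma-t)\hat c_q$. For $q\le n$, this follows from $0<\Gamma-t\le1$ and $p_q+z\ge\hat c_q$. For $q=n+1$, it follows from $t\le\Gamma$. Hence, the objective value is at least

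$$c^Tx+\sum_{i<q}\hat c_ix_i+(\Gamma-t)\hat c_q=\Gamma\hat c_q+\sum_{i=1}^n\big(c_i+(\hat c_i-\hat c_q)^+\big)x_i\ge v^{\rm BIL},$$

which contradicts the cutoff. It remains to add (1).

For (b), we choose $\ell=k$ and use one sparse step per set $Q$.

For (a), let $M=\sum_i\hat c_i$. For an initial segment $Q'$ of $Q$ and $a\in\{0,1\}^{Q'}$, consider

$$\varphi_Q+M\Big(\sum_{i\in Q':a_i=0}x_i+\sum_{i\in Q':a_i=1}(1-x_i)\Big)\ge0.$$

For $Q'=Q$, the relaxation implies this inequality. Indeed, if $a$ has $t_Q$ ones, then $\varphi_Q\ge-\sum_{i:a_i=0}\hat c_ix_i$. Otherwise, the bracket is at least one and $\varphi_Q\ge-M$. For a shorter segment, the inequality is a lift-and-project cut obtained from its two extensions by the next item. Thus, fewer than $2^{\ell+1}$ inequalities lead to (1), and we choose $\ell=\lceil\sqrt{n\log n}\rceil$.

For (c), we choose $\ell=k$ and branch on $\varphi_Q\ge0$ or $\varphi_Q\le-1$. We refute the second child by halving, in the manner of the counting proofs in [4]. If $|Q|=1$, then its relaxation is empty. Otherwise, we divide $Q$ into halves $Q_1,Q_2$ and branch on the value $t_{Q_1}$ of $x(Q_1)$, which also fixes $t_{Q_2}$. Then we branch on $\varphi_{Q_1}\le-1$ or $\varphi_{Q_1}\ge0$. The latter implies $\varphi_{Q_2}\le-1$, so we can recurse in both cases. This takes $O(k)^{\lceil\log k\rceil}$ prunings per set $Q$. □

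The exponent in (a) balances the enumeration of block sums against the enumeration within one block. We now show that this balance is essentially optimal.

## 4 A lower bound for robust selection

**Theorem 2** *Let $n$ be even and $C,\Delta,k$ be positive integers. Consider ROB with the nominal constraint $x([n])=n/2$, the budget $\Gamma=n/2$, and any integers $0\le c_i\le\Delta$ and $C\le\hat c_i\le C+\Delta$. Let $K$ be an integer with*

$$\log n\le K\le2^{-16}\min\Big\{\sqrt n,\ \frac nk,\ \log\frac C\Delta\Big\}.$$

*Then every $k$-sparse proof for a cutoff $\beta\ge\frac n2(C-\Delta)$ has more than $2^K$ nodes.*

Since $v(\text{ROB})\ge nC/2$, the theorem covers proofs of optimality as well as proofs with a relative tolerance of order $\Delta/C$. It also covers instances in which all deviations are distinct.

The term $\log(C/\Delta)$ cannot be dropped. We can divide the range of $z$ into $O(C/\Delta)$ intervals $[\underline z,\overline z]$ of length at most $\Delta/2$. In each of them, the inequalities $p_i\ge(\hat c_i-\overline z)^+x_i$ give the bound $v^{\rm BIL}-\Gamma\Delta/2$. This is a proof of size $O(nC/\Delta)$ for $\beta=\frac n2(C-\Delta)$.

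The idea behind Theorem 2 is that every $z\in[0,C]$ is optimal for every selection $x$, see [8, Theorem 2]. If an inequality is almost tight at $x$ and stays almost valid while $z$ moves, then its slope in $z$ almost vanishes. This is an approximate linear equation in $x$. We show that a small proof has a path on which many selections satisfy many independent equations of this kind, which is impossible.

For the remainder of this section, assume that there is a proof with at most $S=2^K$ nodes. Define

$$D=2^{12}K,\qquad N=2^{18}K,\qquad L=\max\{k,N\}.$$

The assumptions imply

$$2^{32}\le n\le S,\qquad 4LD\le n,\qquad C\ge S^{103}\Delta.\tag{2}$$

We write each inequality of the proof as $h\ge0$ with

$$h(x,p,z)=\alpha_0+\alpha^Tx+\pi^Tp+\pi_0z$$

and scale it such that $\|\pi\|_\infty\in\{0,1\}$. We call $\pi$ the *$p$-vector* of $h$.

### 4.1 Partitioning the items

We need a quantitative form of linear independence. The *volume* of $d$ vectors is the $d$-dimensional volume of the parallelepiped they span. A sequence of vectors is *$\eta$-independent* if each has Euclidean distance at least $\eta$ from the span of its predecessors. Its volume is then at least $\eta^d$.

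**Lemma 2** *Let $0<\theta\le1$, and consider $d\le S$ vectors of norm at most $S^2$ with volume at least $\theta^d$. If all of them lie within distance $\theta^2S^{-4}$ of a subspace $U$, then $\dim U\ge d/2$.*

*Proof* Consider the matrix with these columns. Its singular values are at most $\sqrt dS^2$. Subtracting the projection onto $U$ shows that all but at most $\dim U$ of them are at most $\sqrt d\theta^2S^{-4}$. If $\dim U<d/2$, then their product, which is the volume, is at most $(dS^{-2})^{d/2}\theta^d<\theta^d$. □

Let $\kappa=S^{-9}$ and $\eta=S^{-42}$. We call a $D\times n$ matrix *rich* if it has $N$ column-disjoint $D\times D$ submatrices whose determinants have absolute value at least $\kappa^D$. A random partition of the items preserves part of this independence. The proof of the following lemma is in Appendix A.

**Lemma 3** *There is a partition of $[n]$ into possibly empty blocks $B_1,\dots,B_N$ with the following property. For every rich matrix whose rows are $p$-vectors of the proof, at least $N/32$ blocks contain an $\eta$-independent sequence of $32K$ columns.*

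We fix such a partition. As $n$ is even, we can round the numbers $|B_j|/2$ up or down to integers $r_j$ with sum $n/2$. Let $\Omega_j$ be the set of vectors in $\{0,1\}^{B_j}$ with $r_j$ ones. Every element of $\Omega_1\times\dots\times\Omega_N$ is a feasible selection, and

$$|\Omega_j|\ge2^{|B_j|}/(n+1).\tag{3}$$

### 4.2 A product set that follows a single path

Linear decision lists have large monochromatic rectangles, as shown by Turán and Vatan [18] and Chattopadhyay et al. [10]. We need a version of their argument for trees, many factors, and a parameter $z$.

A *box* in a product of non-empty finite sets is a product of subsets. It has *density* at least $\rho$ if each subset contains at least a fraction $\rho$ of its factor. A function is *separable* if it is a sum of functions of single factors.

**Lemma 4** *Let $\Omega$ be such a product and $I$ be a compact interval of positive length. Consider a binary decision tree on $\Omega\times I$ with $s$ leaves and tests of the form $F_0(\omega)+zF_1(\omega)<0$, where $F_0$ and $F_1$ are separable. Then there are a box of density at least $s^{-4}$ and a closed subinterval of length at least $s^{-4}|I|$ whose product reaches a single leaf.*

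*Proof* Let $F=\sum_jf_j$ be separable, let $\rho\in(0,1)$, and let $H,H'$ be complementary half-lines. We first claim that $F$ maps a box of density at least $\rho$ into $H$ or a box of density at least $1-\rho$ into $H'$. By symmetry, let $H$ be the lower half-line. Choose $\theta_j$ such that $f_j\le\theta_j$ on at least a fraction $\rho$ of the $j$-th factor and $f_j\ge\theta_j$ on at least a fraction $1-\rho$. If $\sum_j\theta_j\in H$, we take the product of the lower sets. Otherwise, we take the product of the upper sets.

We now use induction on $s$, with $s=1$ being trivial. Let the subtrees of the root have $\lambda s$ and $(1-\lambda)s$ leaves, where $\lambda\le1/2$. Let $H$ be the half-line of test values that lead to the first subtree. Set $\rho=\lambda/2$, and let $z_1<z_2$ be the points of $I$ at distance $\rho|I|$ from its ends. Apply the claim to $F_0+z_1F_1$. If this yields a box mapped into $H'$, apply the claim to $F_0+z_2F_1$ within that box.

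If both applications yield $H'$, we have a box of density at least $(1-\rho)^2\ge1-\lambda$. By convexity, its product with $[z_1,z_2]$ enters the second subtree. This interval has length $(1-\lambda)|I|$.

Otherwise, a box of density at least $\rho(1-\rho)$ is mapped into $H$ at some $z_i$. By the claim with parameter $1/2$, we can make $F_1$ negative throughout or non-negative throughout at the cost of a factor two in density. The test value then stays in $H$ on one side of $z_i$, which is an interval of length at least $\rho|I|$. Both the density and the relative length are at least $\rho(1-\rho)/2\ge3\lambda/16\ge\lambda^4$.

The induction hypothesis completes the proof, since $(1-\lambda)((1-\lambda)s)^{-4}\ge s^{-4}$ and $\lambda^4(\lambda s)^{-4}=s^{-4}$. □

To apply the lemma, define

$$y(x,g,z)=(x,p,z)\quad\text{with}\quad p_i=(\hat c_i-z)x_i+g_i.$$

For a feasible selection $x$, the objective value of this point is

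$$\sum_i(c_i+\hat c_i)x_i+\sum_ig_i\le\frac n2(C+2\Delta)+\sum_ig_i.\tag{4}$$

The point is a solution whenever $g\ge0$ and $z\in[0,C]$ are integer.

Let $G=\Delta S^8$ and $\Lambda=3nG$. Given $x\in\prod_j\Omega_j$, $g\in\{0,\dots,G\}^n$, and $z\in[0,C]$, we walk down the proof with $y=y(x,g,z)$. At a node with two children, we enter the first child if $y$ satisfies its inequality, and the second child otherwise. Upon entering a node with inequality $h\ge0$, we stop if $h(y)<-2\Lambda\|\pi\|_\infty$. At a leaf, this condition always holds and needs no test.

This walk is a decision tree with at most $S$ leaves. Its tests have the form required by Lemma 4, with $F_1=\pi_0-\pi^Tx$. We obtain sets $V_j\subseteq\Omega_j$, sets $W_i\subseteq\{0,\dots,G\}$, and an interval $J\subseteq[0,C]$ with

$$|V_j|\ge S^{-4}|\Omega_j|,\qquad|W_i|\ge S^{-4}G,\qquad|J|\ge S^{-4}C\tag{5}$$

such that all triples in $V\times W\times J$ follow the same path. Here, $V=\prod_jV_j$ and $W=\prod_iW_i$.

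From now on, we only consider the inequalities on this path. Let $h^*$ be the last one and $\pi^*$ be its $p$-vector. On $V\times W\times J$, we have

$$h^*(y)<-2\Lambda\|\pi^*\|_\infty\qquad\text{and}\qquad h(y)\ge-2\Lambda\ \text{ for all earlier }h.\tag{6}$$

If $z$ is integer, then $y$ is a solution. By induction along the path, it then satisfies all inequalities that were added by sparse steps.

### 4.3 Tight inequalities yield equations

Choose an integer $z^*\in J$ at distance at least $\zeta=C/(4S^4)$ from both ends of $J$, and let $F_h(x)=h(y(x,0,z^*))$. There is an $x^*\in V$ such that every $h$ on the path satisfies

$$\big|\{x\in V\mid F_h(x)\le F_h(x^*)\}\big|>\frac{|V|}{2S}.\tag{7}$$

Indeed, each of the at most $S$ inequalities excludes at most $|V|/(2S)$ candidates. We call an inequality $h$ preceding $h^*$ *tight* if $F_h(x^*)\le3\Lambda$.

**Lemma 5** *For every tight inequality $h$, there are sets $V_j^h\subseteq V_j$ with*

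$$\sum_{j=1}^N\Big(1-\frac{|V_j^h|}{|V_j|}\Big)\le K$$

*such that $\big|\sum_{i\in B_j}\pi_i(v_i-v_i')\big|\le S^{-89}$ holds for all $j$ and all $v,v'\in V_j^h$.*

*Proof* Let $E=\{x\in V\mid F_h(x)\le3\Lambda\}$, and let $V_j^h$ be the projection of $E$ onto block $j$. By (7), the product of the fractions $|V_j^h|/|V_j|$ exceeds $1/(2S)$. Since $1-u\le-\ln u$, the sum in the statement is at most $\ln(2S)\le K$.

We evaluate (6) at $z=z^*\pm\zeta$ and use $|\pi^Tg|\le\Lambda$. This gives

$$\zeta\,|\pi_0-\pi^Tx|\le F_h(x)+3\Lambda\le6\Lambda\qquad\text{for all }x\in E.$$

Let $x^0$ minimize $F_h$ over $V$. As $V$ is a product and $F_h$ is affine, $x^0$ minimizes the contribution of every block. Hence, replacing block $j$ of $x^0$ by any $v\in V_j^h$ yields a point of $E$. Comparing these points for $v$ and $v'$, we obtain from (2) that

$$\Big|\sum_{i\in B_j}\pi_i(v_i-v_i')\Big|\le\frac{12\Lambda}\zeta=\frac{144\,n\Delta S^{12}}C\le S^{-89}.\qquad\square$$

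### 4.4 Finding independent tight inequalities

We find tight inequalities by lowering some variables $p_i$ until the cutoff holds. We construct several such infeasible points and look for an inequality that cuts off an intermediate number of them. This is analogous to the clauses of intermediate complexity in resolution lower bounds [5].

To obtain a new inequality in each round, we use Tverberg's theorem [19]. It states that any family of at least $(m-1)(d+1)+1$ points in $\mathbb R^d$ can be partitioned into $m$ parts whose convex hulls have a common point.

**Lemma 6** *There are $D$ tight inequalities whose $p$-vectors form the rows of a rich matrix.*

*Proof* We proceed in rounds $t=1,\dots,D$. Before round $t$, we have $p$-vectors $\pi^1,\dots,\pi^{t-1}$ of tight inequalities and disjoint sets $I_1,\dots,I_N\subseteq[n]$ of size $t-1$. The determinant of these rows on each $I_j$ has absolute value at least $\kappa^{t-1}$. Let $U$ be the span of the rows.

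*Constructing the points.* By (2), at least $3LD$ items lie outside $R=\bigcup_jI_j$. We apply Tverberg's theorem with $m=3L$ to the points $(\pi^1_i,\dots,\pi_i^{t-1})$ for $i\notin R$. It yields probability vectors $e^1,\dots,e^{3L}\in\mathbb R^n$ with disjoint supports outside $R$ such that, for every $w\in U$, the value $w^Te^a$ is independent of $a$. For $t=1$, distinct unit vectors suffice.

Let $f^a=\lceil\Lambda e^a\rceil$, rounded componentwise, so that $\Lambda\le\|f^a\|_1\le2\Lambda$. For $g\in W$, define

$$y^a=y(x^*,g-f^a,z^*)\in\mathscr D.$$

We choose $g$ such that

$$|h(y^a)|\ge\Delta S\qquad\text{for all }a\text{ and all }h\text{ on the path with }\pi\ne0.\tag{8}$$

To see that this is possible, draw $g$ uniformly from $W$. Each such $h$ has a coefficient $|\pi_i|=1$. Once the other coordinates of $g$ are fixed, at most $3\Delta S$ values of $g_i$ violate (8) for a given $a$. By (5), this has probability at most $3S^{-3}$, and there are at most $S^2$ pairs $(h,a)$.

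*Finding the inequality.* An inequality from a sparse step holds at $y(x^*,g,z^*)$. Since the vectors $f^a$ have disjoint supports, it is violated by at most $k\le L$ of the points $y^a$. The cutoff is violated by none of them, because (4) bounds their objective values by $\frac n2(C+2\Delta)-2nG\le\beta$. By (6), all $3L$ points violate $h^*$.

Hence, the first inequality $h$ that is violated by more than $L$ points comes from a cut step. All points share $(x^*,z^*)$, so each point violating $h$ violates one of at most two fixed earlier inequalities. Thus, at most $2L$ points violate $h$, and at least $L$ satisfy it. In particular, $h$ precedes $h^*$, and its $p$-vector $\pi$ is non-zero. It is tight, since a violating point $y^a$ gives

$$F_h(x^*)=h(y^a)-\pi^Tg+\pi^Tf^a<3\Lambda.$$

*Extending the submatrices.* We form $L$ disjoint pairs $(a,b)$ in which $y^a$ violates $h$ and $y^b$ satisfies it. By (8), we have $\pi^T(f^a-f^b)\ge2\Delta S$. The rounding contributes at most $n\le\Delta S$ to this value. For every $w\in U$, it follows that

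$$(\pi-w)^T(e^a-e^b)=\pi^T(e^a-e^b)\ge\frac{\Delta S}\Lambda\ge2\kappa.$$

As $\|e^a-e^b\|_1=2$, each pair provides an item $i\notin R$ with $|\pi_i-w_i|\ge\kappa$. Thus, there are at least $L\ge N$ such items for every $w\in U$.

Set $\pi^t=\pi$. For $j=1,\dots,N$, let $w\in U$ be the unique vector that agrees with $\pi$ on $I_j$. We add to $I_j$ an item $i\notin R$ with $|\pi_i-w_i|\ge\kappa$ that has not been used in this round. Subtracting $w$ from the last row shows that the absolute value of the determinant is multiplied by $|\pi_i-w_i|$. This completes round $t$. □

### 4.5 Counting the selections in a block

*Proof of Theorem 2* Let $h_1,\dots,h_D$ be the inequalities from Lemma 6 and $M$ be their rich matrix. By Lemma 3, at least $N/32$ blocks contain an $\eta$-independent sequence of $32K$ columns of $M$. Averaging the bound of Lemma 5 over these blocks, we find one with

$$\sum_{t=1}^D\Big(1-\frac{|V_j^{h_t}|}{|V_j|}\Big)\le\frac{32DK}N=\frac K2.$$

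Let $T\subseteq B_j$ index the sequence of columns in this block. By Markov's inequality, at least half of the vectors $v\in V_j$ lie outside at most $K$ of the sets $V_j^{h_t}$. To each of these vectors, we assign a set $Q\subseteq[D]$ of size $K$ that contains its exceptional indices $t$. We group the vectors by $Q$ and by their entries outside $T$. There are at most $\binom DK2^{|B_j|-32K}$ groups.

We claim that each group has at most $4^K$ members. For distinct members $v,v'$, consider $M(v-v')$, where $v-v'$ is extended by zeros. This vector is a signed sum of columns from $T$ and has norm at most $S^2$. By Lemma 5, it lies within distance $\sqrt DS^{-89}\le\eta^2S^{-4}$ of the coordinate subspace $\mathbb R^Q$.

Call the last position of the sequence $T$ at which $v$ and $v'$ differ their *leading position*. Let $P$ be the set of leading positions that occur in the group, and select one vector $M(v-v')$ for each of them. Ordered by leading position, these vectors are $\eta$-independent. Lemma 2 therefore gives $|P|\le2K$. Any two members differ at a position in $P$, which proves the claim.

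Together with (3), (5), and $\binom DK\le(2^{12}e)^K\le2^{14K}$, we obtain

$$2^{|B_j|-5K-2}\le\frac{|V_j|}2\le2^{14K}\cdot2^{|B_j|-32K}\cdot4^K=2^{|B_j|-16K}.$$

This contradicts $K\ge1$. □

## 5 Consequences for solving ROB

Let $\sigma(n,k)$ be the worst-case size of a smallest $k$-sparse proof, taken over all instances with $n$ items and a non-empty integral nominal polytope and over all cutoffs $\beta<v(\text{ROB})$.

**Corollary 1** *For even $n$ and $1\le k\le n/\log^2n$, we have*

$$\Omega\Big(\min\Big\{\sqrt n,\frac nk\Big\}\Big)\le\log\sigma(n,k)\le O\Big(\min\Big\{\sqrt{n\log n},\frac{n\log n}k\Big\}\Big).$$

*The lower bound holds for the selection problem with $c=0$, all deviations equal to $C=2^{\lceil\sqrt n\rceil}$, and $\beta=v(\mathrm{ROB})-1$.*

*Proof* The upper bound follows from Theorem 1 and $v^{\rm BIL}=v(\text{ROB})$. For the lower bound, we apply Theorem 2 with $\Delta=1$ and $K=\lfloor2^{-16}\min\{\sqrt n,n/k\}\rfloor$, which is at least $\log n$ for large $n$. □

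On this instance, fixing $z\in\{0,C\}$ leaves two linear programs over an integral polytope. Ordinary branching on $z$ and the strengthened constraints for bounded $z$ are both permitted by Definition 1. Hence, the decisive step here is to discard the values between the two candidates.

The algorithm of [8] does not always take this step. It stops branching on $z$ when the relaxed optimum has the same value as the best bilinear solution with the same $x$ [8, Sect. 7.5]. This test inspects only one point and can be misled.

**Corollary 2** *Run [8, Algorithm 3] with zero tolerances and an MILP solver whose bounds are certified by $k$-sparse proofs with $k\le\sqrt n$. For even $n$, there is an instance with $n+1$ items and one nominal equation on which the solver needs a proof of size $2^{\Omega(\sqrt n)}$. The instance has two nominal subproblems, and each is solved by at most one branching.*

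*Proof* We add an item $x_0$ with zero cost and zero deviation to the instance of Corollary 1 and use the equation

$$nx_0+\sum_{i=1}^nx_i=\frac n2.$$

The branch $x_0=1$ is infeasible, and the branch $x_0=0$ has an integral relaxation. This solves both nominal subproblems.

The algorithm computes the candidate set $\{0,C\}$. For $n\ge4$, there are no conflicts between uncertain items, and the optimality-cuts at the root are vacuous. The root formulation is therefore $\mathscr P^{\rm ROB}$ with $z\le C$. Its unique optimum has $x_0=1/2$ and all other variables zero. This point is fractional, and its linear and bilinear values are both zero. Hence, the algorithm passes the root problem to the solver, which has to refute the cutoff $v(\text{ROB})-1$.

Substituting $x_0=p_0=0$ in this proof gives a proof of the same size for the instance of Corollary 1. □

## 6 Conclusion

We determined the worst-case size of branch and cut proofs for ROB over integral nominal polytopes up to a logarithmic factor in the exponent. Within Definition 1 and for $k\le\sqrt n$, no choice of disjunctions and cuts avoids size $2^{\Omega(\sqrt n)}$ for exact optimality. A polynomial guarantee therefore needs something beyond these proofs. Restricting $z$ to its finitely many candidates provides one, but Corollary 2 shows that its benefit can be lost when the branching on $z$ stops early.

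For $k=1$, a factor $\sqrt{\log n}$ remains between the exponents in Corollary 1. Moreover, Theorem 2 says nothing about branching on inequalities that involve all variables $p_i$. We do not know whether the resulting bound $n^{O(\log n)}$ of Theorem 1(c) is optimal.

## A Proof of Lemma 3

We assign every item independently and uniformly to one of the $N$ blocks. The following exposure argument is an approximate form of a standard argument for random sampling in matroids [17].

Fix a rich matrix with entries in $[-1,1]$, and consider only the $ND$ columns of its $N$ submatrices. Each column has norm at most $\sqrt D$. Hence, any $D/2$ columns of one submatrix have volume at least $(\kappa^2/\sqrt D)^{D/2}\ge(S^{-19})^{D/2}$. We apply Lemma 2 with $\theta=S^{-19}$. It shows that, for every subspace of dimension less than $D/4$, at least $ND/2$ of the columns have distance at least $\eta$ from it.

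We reveal the blocks of $ND/4$ columns one at a time. For each block, we maintain an initially empty $\eta$-independent sequence. A block is *full* if its sequence has length $D/4$. A column is *useful* for a block that is not full if it has distance at least $\eta$ from the span of the block's sequence.

At every step, each block that is not full has at least $ND/4$ useful columns that are still unrevealed. Thus, some unrevealed column is useful for at least a quarter of these blocks. We reveal the block of this column and append the column to the sequence of that block if it is useful there.

Call a step successful if a column is appended or if at least half of the blocks are already full. Conditioned on the past, each step is successful with probability at least $1/8$. By the Chernoff bound, there are at least $ND/64$ successes, except with probability $e^{-ND/256}$. In that event, the total length of the sequences is at least $ND/64$, whether or not half of the blocks become full. Since no sequence is longer than $D/4$, at least $N/32$ sequences have length at least $D/128=32K$.

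The $p$-vectors of the proof form at most $S^D$ matrices with $D$ rows. As $S^De^{-ND/256}<1$, some partition works for all rich ones. □
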